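# MINIMAX ESTIMATION OF A DISTRIBUTION FUNCTION IN MAXIMUM DEVIATION, TO WITHIN A FACTOR 1 + O(1/n)

Claude

*Autonomous unpublished manuscript*

**0. Summary.** Dvoretzky, Kiefer and Wolfowitz [1] showed that the sample distribution function (d.f.) is asymptotically minimax for fixed weight functions of the normalized maximum deviation. We find the exact rate in their theorem and the range of deviations in which it holds, and we give an estimator for which it holds uniformly.

Let $M_n(z)$ be the minimax probability of a maximum deviation exceeding $z=r/\sqrt n$. Let $z\le z_0$, where $z_0<\frac12$ is arbitrary but fixed. Sections 1 to 3 contain definitions and lemmas. In Section 4 we prove that an explicit linear shrinkage of the sample d.f., depending on $z$, attains $M_n(z)$ to within a factor $1+C(z_0)/n$ for all $n$ and all such $z$. For $r\ge\log n$ this gives a closed formula for $M_n(z)$ with relative error $O(1/n)$.

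In Section 5 we show that the relative excess risk of the sample d.f. itself has exact order $1/n$ for fixed $r$, and that for $z\le z_0$ it tends to zero if and only if $r=o(n^{1/4})$. Section 6 extends the exact order $1/n$ to monotone weight functions which are not constant on $(0,\infty)$ and satisfy an integrability condition. Section 7 contains remarks.

**1. Introduction and preliminaries.** Let $X_1,\dots,X_n$ be independent with an unknown d.f. $F$ in the class $\mathfrak F_c$ of continuous d.f.'s. A procedure $\phi$, possibly randomized, selects a real function $g$ as the estimate of $F$. As in [1], $g$ need not be a d.f. We write $\|g-F\|=\sup_x|g(x)-F(x)|$. Our lower bounds use only the values of $g$ at the integers, so they hold under any of the measurability conventions of [1].

Let $S_n$ be the sample d.f. For $a\ge0$ put
$$S_{n,a}=\frac{nS_n+a}{n+2a},\qquad R_n(a,z)=P_F\{\|S_{n,a}-F\|>z\},\qquad M_n(z)=\inf_\phi\sup_{F\in\mathfrak F_c}P_{F,\phi}\{\|g-F\|>z\}.$$
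The probability $R_n(a,z)$ is the same for all continuous $F$. By the quantile transformation it is no larger for other $F$. Hence our theorems remain true if $\mathfrak F_c$ is replaced by the class of all d.f.'s. **Throughout, $r=z\sqrt n$.**

Theorem 3 of [1] asserts that
$$\Lambda_n(z)=R_n(0,z)/M_n(z)\to1$$
for each fixed $r$. Theorem 4 of [1] is the analogous statement for losses $W(\sqrt n\|g-F\|)$. The extensions by Kiefer and Wolfowitz [2] and Millar [3] are also first order statements for a fixed weight function.

For fixed $n$ and the loss $\|g-F\|$, Friedman, Gelman and Phadia [4] studied the best invariant estimator. Yu and Phadia [6], following Yu and Chow [5], proved it minimax. This is the closest earlier work, but it does not give the order of the gap between the minimax risk and that of $S_n$. The inequalities of Massart [7] and Reeve [8] bound only the numerator of $\Lambda_n$. For large deviations, Puhalskii and Spokoiny [10] give minimax bounds on the logarithmic scale. For moderate deviations, Ermakov [11] gives sharp bounds for finite-dimensional parameters. I know of no earlier determination of the rate at which $\Lambda_n\to1$, or of the range of $r$ in which it does so.

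Fix $z_0<\frac12$. The letters $c,C$ denote positive constants depending at most on $z_0$, and $\asymp$ means equality up to such constants. We put $\ell=\log n$, and write $\tilde O(x)$ for $O(x\ell^{C})$. In asymptotic arguments $n$ is large. Let
$$G(r)=1-2\sum_{m\ge1}(-1)^{m+1}e^{-2m^2r^2}=\frac{\sqrt{2\pi}}r\sum_{k=1,3,5,\dots}e^{-k^2\pi^2/8r^2},$$
$$K(t,p)=t\log\frac tp+(1-t)\log\frac{1-t}{1-p}=\int_t^p\frac{x-t}{x(1-x)}\,dx.$$

We use two known facts about $S_n$. The first is Lemma 2 of [1]:
$$R_n(0,z)\le Ce^{-2r^2}.\tag{1.1}$$
The second is the theorem of Komlós, Major and Tusnády [12]. For uniform $F$ there is a Brownian bridge $B$ such that, for all $x>0$,
$$P\{\|\sqrt n(S_n-F)-B\|>(C\ell+x)/\sqrt n\}\le Ce^{-cx}.\tag{1.2}$$
The d.f. of $\|B\|$ is $G$.

**2. Two lemmas on step estimators.** Let $U_1\le\dots\le U_n$ be uniform order statistics, with $U_0=0$ and $U_{n+1}=1$. For $b=(b_0,\dots,b_n)$, the estimator which equals $b_i$ where $S_n=i/n$ has maximum deviation distributed as
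$$D(b)=\max_{0\le i\le n}\max(b_i-U_i,\;U_{i+1}-b_i).$$
Put $\Psi_z(b)=P\{D(b)\le z\}$ and $m_n(z)=1-\max\{\Psi_z(b):b\in[0,1]^{n+1}\}$. Since $\Psi$ is upper semicontinuous in $(z,b)$, the maximum is attained and $m_n$ is continuous on the right.

The first lemma is a version of the reduction in [5] and [6]. We prove it because we need it for randomized procedures and for all $z$ at once. The use of Ramsey's theorem to obtain order invariance is a known device; see [13].

LEMMA 1. *For each $n$ and $\phi$ there are $F_1,F_2,\dots$ in $\mathfrak F_c$ such that*
$$\liminf_{k\to\infty} P_{F_k,\phi}\{\|g-F_k\|>z\}\ge m_n(z)\qquad\text{for all } z\ge0.$$
*In particular, $M_n=m_n$.*

PROOF. Restrict $g$ to the positive integers, truncate it to $[0,1]$, and replace it by its running maximum. None of these operations increases the maximum deviation from a d.f. So we may assume that $g$ is nondecreasing with values in $[0,1]$.

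Let $|\cdot|$ be the sum norm on $[0,1]^{n+1}$. The probability laws on this cube are compact in the associated transportation distance. Fix $\epsilon>0$ and a finite $\epsilon$-net.

Given positive integers $l_0<m_1<l_1<\dots<m_n<l_n$, apply $\phi$ to a sample consisting, in random order, of one uniform point from each interval $(m_i-1,m_i)$. Colour this set of $2n+1$ integers by a member of the net within $\epsilon$ of the law of $(g(l_0),\dots,g(l_n))$. By Ramsey's theorem there is an infinite set $k_1<k_2<\cdots$ all of whose $(2n+1)$-subsets have the same colour $\mu$.

Let $F$ spread mass $1/N$ uniformly over each interval $(k_j-1,k_j)$, $j\le N$. Let $j_1\le\dots\le j_n$ be the indices of the intervals containing the observations, and put $j_0=0$, $j_{n+1}=N+1$. With probability tending to one as $N\to\infty$, all $j_{i+1}-j_i\ge2$. Given such indices, the vectors
$$b'_i=g(k_{j_i+1}),\qquad b''_i=g(k_{j_{i+1}-1})$$
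both have laws within $\epsilon$ of $\mu$. Since $b'\le b''$, the conditional mean of $|b''-b'|$ is at most $2\epsilon$.

Enlarge the space to carry a vector $b$ of law $\mu$, independent of the indices, such that $|b-b'|$ has conditional mean at most $\epsilon$. Let it also carry uniform order statistics $U_i$, independent of $b$, with $j_i=\lceil NU_i\rceil$. Since $F(k_j)=j/N$,
$$\|g-F\|\ge D(b)-|b-b'|-|b''-b'|-2/N.$$
For large $N$, Markov's inequality gives $P\{\|g-F\|>z\}\ge m_n(z+2\sqrt\epsilon)-4\sqrt\epsilon$ for all $z$. Let $\epsilon\to0$ along a sequence. ∎

For given $a$ and $z$, write
$$T=n+2a,\qquad Z=zT,\qquad L=2Z,\qquad y_0=Z-a,\qquad u_0=Z+a.$$
Let $b^\delta_i=(i+a+\delta)/T$, so that $b^0$ corresponds to $S_{n,a}$. The event $D(b^\delta)\le z$ says that
$$TU_i\ge i+a+\delta-Z,\qquad TU_{i+1}\le i+a+\delta+Z\qquad(0\le i\le n).\tag{2.1}$$
Let $J_i^-(\delta)$ be the density of $TU_i$ at its lower bound, on the event that the other inequalities hold. Let $J_i^+(\delta)$ be the corresponding density of $TU_{i+1}$ at its upper bound. Put $J_0^-=J_n^+=0$.

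The next lemma is the principal tool. It reduces an optimization over $n+1$ coordinates to a study of the single shift $\delta$.

LEMMA 2. *Let $n\ge2$ and $0<\delta^*<y_0-1$. Call certain indices central. Suppose that for each central $i$ there is $d_i\in[0,\delta^*]$ such that*
$$\delta\,[J_i^+(\delta)-J_i^-(\delta)]\le0\qquad(d_i\le|\delta|\le\delta^*).$$
*Put $\psi=\min_{|\delta|\le\delta^*}\Psi_z(b^\delta)$. Let $\sum'$ extend over the central indices and $\sum''$ over the others. Then*
$$\psi\log\frac{1-M_n(z)}{1-R_n(a,z)}\le\sum{}'\,d_i\max_{|\delta|\le d_i}|J_i^+-J_i^-|+T\sum{}''\max_{|\delta|\le\delta^*}|J_i^+-J_i^-|.\tag{2.2}$$

PROOF. Put $\Phi(h)=-\log\Psi_z(b^0+h/T)$. The set of pairs $(b,U)$, with $U$ ordered, for which $D(b)\le z$ is convex. It is also closed under coordinatewise maximum and minimum. Marginals of log-concave functions are log-concave [14], so $\Phi$ is convex.

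The four functions theorem [15] states that, for nonnegative functions on $R^n$, the inequality $f_1(x)f_2(y)\le f_3(x\vee y)f_4(x\wedge y)$ implies $\int f_1\int f_2\le\int f_3\int f_4$. Applied to indicators, it gives
$$\Phi(h\vee h')+\Phi(h\wedge h')\le\Phi(h)+\Phi(h').\tag{2.3}$$

Near the cube $\max|h_i|\le\delta^*$, the function $\Phi$ is finite and continuously differentiable. Indeed, the derivatives of $\Psi_z$ are integrals over faces of the box (2.1). They can be discontinuous only if such a face lies in $\{U_1=0\}$ or $\{U_n=1\}$. The condition $\delta^*<y_0-1$ prevents this, and also keeps the constraints on $U_0,U_{n+1}$ strict. By (2.3), $\partial_i\Phi$ is nonincreasing in each $h_j$ with $j\ne i$. Write
$$\varphi_i(\delta)=\partial_i\Phi(\delta,\dots,\delta)=[J_i^-(\delta)-J_i^+(\delta)]/\Psi_z(b^\delta).$$

Let $b^0+h/T$ maximize $\Psi_z$ on $[0,1]^{n+1}$, so that $|h_i|\le T$. Let $e_i$ be the sign of $h_i$, and let $h^x$ be $h$ truncated coordinatewise to $[-x,x]$. If $x\le\delta^*$ and $|h_i|\ge x$, the monotonicity just noted gives $e_i\partial_i\Phi(h^x)\ge e_i\varphi_i(e_ix)$. Integrate along the path $h^x$, $0\le x\le\delta^*$, and use convexity to pass from $h^{\delta^*}$ to $h$. The result is
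$$\Phi(h)-\Phi(0)\ge\sum_i\int_0^{|h_i|}e_i\varphi_i\big(e_i\min(x,\delta^*)\big)\,dx.$$
For central $i$ the integrand is nonnegative when $x\ge d_i$. Together with Lemma 1, this gives (2.2). ∎

The path of truncations is suggested by the level set decomposition of submodular functions [16].

**3. Three lemmas on the Poisson process.** We now estimate $J_i^\pm$. Poisson generating functions are a classical tool for parallel boundaries; see [17].

Let $Y(t)=y+t-N(t)$, where $N$ is a Poisson process of rate one. Let $\Gamma_j(y,y')$ be the probability that $Y$ arrives at $y'$ with exactly $j$ jumps and without having left $[0,L]$. Put $A_j(y)=\Gamma_j(y,L)$ and $B_j(y)=\Gamma_{j-1}(y,1)$, with $B_0=0$. Let
$$P_0=P\{N(T)=n\}=(2\pi n)^{-1/2}e^{-2a}(T/n)^n[1+O(1/n)].$$

Given $N(T)=n$, the jump times are distributed as the $TU_i$. Then (2.1) says that $Y$ stays in $[0,L]$ on its way from $y_0-\delta$ to $u_0-\delta$. Split the path at its contact with the boundary, and apply the map $Y(t)\mapsto L-Y(T-t)$ to the second part. This gives
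$$J_i^+(\delta)=\frac{A_i(y_0-\delta)B_{n-i}(y_0+\delta)}{P_0},\qquad J_i^-(\delta)=\frac{B_i(y_0-\delta)A_{n-i}(y_0+\delta)}{P_0}.\tag{3.1}$$
In particular $J_i^-(\delta)=J^+_{n-i}(-\delta)$.

Let $p=b_i^\delta+z$. For $|\delta|<y_0-1$ we have $J_i^+(\delta)=0$ if $p\ge1$. If $p<1$, the beta density of $U_{i+1}$ gives
$$J_i^+(\delta)\le n\exp\{-nK((i+1)/n,\,p)\}.\tag{3.2}$$

Denote generating functions in $j$, with variable $\zeta$, by a circumflex. Let $V=0$ on $(-\infty,0)$, $V(0)=1$, and $V'(x)=V(x)-\zeta V(x-1)$ for $x>0$. For $y'<L$, the function $y\mapsto\hat\Gamma(y,y')$ satisfies this differential equation, drops by one at $y'$, and vanishes at $L$. Hence
$$\hat\Gamma(y,y')=V(y)V(L-y')/V(L)-V(y-y'),$$
a case of the resolvent formula in [18]. Similarly $\hat A$ satisfies the equation with $\hat A(L)=1$. Therefore
$$\hat A(y)=V(y)/V(L),\qquad \hat B(y)=V'(y)-V(y)V'(L)/V(L).\tag{3.3}$$

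The Laplace transform of $V$ is $(\theta-1+\zeta e^{-\theta})^{-1}$. Its poles are the roots of $(1-\theta)e^\theta=\zeta$, and the residue at a nonzero root is $1/\theta$. As in [19], define the real analytic increasing function $\Theta$ by $(1-\Theta(v))e^{\Theta(v)}=e^{-v^2/2}$. Then
$$\Theta(v)=v-v^2/3+v^3/36+\cdots,\qquad \Theta'=v(1-\Theta)/\Theta.\tag{3.4}$$
For $\zeta=e^{-v^2/2}$ near $(0,1]$, with $\operatorname{Re}v\ge0$, put $\theta_1=\Theta(v)$ and $\theta_2=\Theta(-v)$. Elsewhere $\theta_1$ denotes the root with positive real part. Write $\zeta=\rho e^{-i\varphi}$ with $|\varphi|\le\pi$. Let $\sigma_1\ge0\ge\sigma_2$ be the values of $\theta_1,\theta_2$ at the point $\min(\rho,1)$.

LEMMA 3. *Fix $\rho_0\in(0,1)$. For each small $\eta>0$ there is $\eta'>0$ such that, uniformly for $\rho_0\le\rho\le1+\eta'$ and $x\ge2$, the following hold.*

(a) *On the near arc $|\varphi|\le\eta$,*
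$$V(x)=e^{\theta_1x}/\theta_1+e^{\theta_2x}/\theta_2+O(e^{(\operatorname{Re}\theta_2-\eta')x}).$$

(b) *On the far arc $|\varphi|\ge\eta$, we have $\operatorname{Re}\theta_1\ge\sigma_1+\eta'$ and*
$$V(x)=e^{\theta_1x}/\theta_1+O(e^{(\sigma_2-\eta')x}).$$

*Both expansions may be differentiated in $x$. At $\zeta=1$, (a) is read by continuity.*

PROOF. Let $\rho\le1$. If $\zeta\ne1$, no root lies on the imaginary axis, and the roots to its right satisfy $|\theta-1|\le1$. By continuity from $\zeta=0$, there is exactly one of these. Passing to the limit shows that there is none when $\zeta=1$.

A root for which $1-\theta$ is not a positive number satisfies $(1-\operatorname{Re}\theta)e^{\operatorname{Re}\theta}<\rho$. Its real part therefore lies outside $[\sigma_2,\sigma_1]$. Thus, for $\zeta>0$, all roots except $\theta_1,\theta_2$ lie strictly to the left of $\sigma_2$. For other $\zeta$ this holds for all roots except $\theta_1$, and $\operatorname{Re}\theta_1>\sigma_1$.

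Each right half-plane contains finitely many roots, and they vary continuously with $\zeta$. By compactness the gaps are uniform, and they persist for $\rho$ slightly above one. Move the line of Laplace inversion into the gap. The remaining integral has the stated order, because the transform differs from $(\theta-1)^{-1}$ by $O(|\theta|^{-2})$, and $(\theta-1)^{-1}$ contributes zero there. The assertion about $V'$ follows from the differential equation. ∎

Write $u=L-y$, and for $|\zeta|<1$ put
$$\hat C(y)=e^{-\theta_1(u-y)}/\theta_1-V(y)^2/V(L).$$
By Lagrange's formula, $\sum_j\zeta^jP\{N(j+x)=j\}=e^{-\theta_1x}/\theta_1$ for $x\ge0$. Hence $P_0R_n(a,z)$ is the coefficient of $\zeta^n$ in $\hat C(y_0)$.

Put $V(x)=\theta_1^{-1}e^{\theta_1x}(1-k(x))$ and $\tilde V=V'-\theta_1V$. Then
$$\hat A=e^{-\theta_1u}\frac{1-k(y)}{1-k(L)},\qquad \hat B=\tilde V(y)-\hat A\,\tilde V(L),\qquad \hat C=\frac{e^{-\theta_1(u-y)}}{\theta_1}\,\frac{2k(y)-k(y)^2-k(L)}{1-k(L)}.$$
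Suppose $u\asymp y\asymp L$. Consider points of the near arc where $\operatorname{Re}\theta_1\ge\sigma$ and $\operatorname{Re}\theta_2\le-\sigma$, with $\sigma L$ large. There Lemma 3 gives, with relative errors $O(e^{-c\sigma L})$,
$$\hat A\approx e^{-\theta_1u},\qquad \hat B\approx(1-\theta_1/\theta_2)e^{\theta_2y},\qquad \hat C\approx-2\theta_2^{-1}e^{-\theta_1u+\theta_2y}.\tag{3.5}$$
On the far arc it gives
$$\hat A=O(e^{-\sigma_1u-cL}),\qquad \hat B=O(e^{\sigma_2y-cL}),\qquad \hat C=O(e^{-\sigma_1u+\sigma_2y-cL}).\tag{3.6}$$
In both situations $V(L)\ne0$.

Put $w=\sqrt{2q}$, with $\operatorname{Re}w\ge0$. Let $f$ and $f_1$ be the functions on $(0,\infty)$ whose Laplace transforms in $q$ are
$$\bar f=\frac1{2\cosh w},\qquad \bar f_1=\frac w{2\sinh w}.$$
Both are positive, since $2f$ and $2f_1$ are densities of infinite sums of independent exponential variables [20]. Put
$$\alpha=f_1/f,\qquad \omega=\tfrac43(f'/f+\pi^2/8),\qquad q_k=-k^2\pi^2/8.$$
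The function $e^{-xw}$ is the transform of $x(2\pi\tau^3)^{-1/2}e^{-x^2/2\tau}$. Expansion in powers of $e^{-w}$ therefore gives, for $\tau\le1$,
$$f=\frac{e^{-1/2\tau}}{\sqrt{2\pi\tau^3}}[1+O(e^{-c/\tau})],\qquad \alpha=\frac1\tau-1+O(e^{-c/\tau})\asymp\frac1\tau,\qquad \omega=\frac2{3\tau^2}-\frac2\tau+O(1).\tag{3.7}$$
The poles of $\bar f$ are $q_1,q_3,\dots$, and those of $\bar f_1$ are $q_2,q_4,\dots$. Hence, for $\tau\ge1$,
$$f\asymp e^{q_1\tau},\qquad f_1\asymp e^{q_2\tau},\qquad \omega=O(\alpha).\tag{3.8}$$

LEMMA 4. *Let $\sqrt n/\ell\le Z\le2\ell\sqrt n$ and $\varepsilon=(Z+\frac16)^{-1}$. There is $\kappa>0$, depending only on $Z$, such that, uniformly for $\ell^{-3}\le\tau=\varepsilon^2j\le\ell^2$ and $y=Z+x$ with $|x|\le2\ell^5$,*
$$A_j(y)=\varepsilon^2f(\tau)[1+\tilde O(\varepsilon)],\qquad B_j(y)=2\varepsilon^2f(\tau)[1+\tilde O(\varepsilon)],$$
$$\log\frac{A_j(y)}{B_j(y)}=\log\kappa+\varepsilon\big[(2x+\tfrac13)\alpha(\tau)+\omega(\tau)\big]+\tilde O(\varepsilon^2)\alpha(\tau).$$

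PROOF. Put $\zeta=e^{-\varepsilon^2q}$, so that $v=\varepsilon w$, and let $x'=x+\frac16$. First suppose $|q|=O(\ell^8)$. Write $\theta_{1,2}=m\pm\vartheta$, and define $\gamma$ by $\tanh\vartheta\gamma=-m/\vartheta$. By (3.4),
$$m=-v^2/3+O(v^4),\qquad \vartheta=v+O(v^3),\qquad \gamma=\tfrac13+O(v^2).$$
The two main terms in Lemma 3(a), at the argument $y$, add up to $2(\vartheta^2-m^2)^{-1/2}e^{my}\sinh\vartheta(y+\gamma)$. Consequently
$$\varepsilon e^{-mL}V(L)=2w^{-1}\sinh2w+\tilde O(\varepsilon^2)e^{2\operatorname{Re}w}.\tag{3.9}$$

Suppose also that $|\sinh 2w|\ge c\ell^{-2}e^{2\operatorname{Re}w}$. Then (3.3) gives, with errors $\tilde O(\varepsilon^2)e^{-\operatorname{Re}w}$,
$$\begin{aligned}\hat A&\approx e^{2\varepsilon q/3}\,\frac{\sinh w(1+\varepsilon x')}{\sinh2w}\approx\bar f+\varepsilon(\tfrac23q\bar f+x'\bar f_1),\\ \tfrac12\hat B&\approx e^{-2\varepsilon q/3}\,\frac{\sinh w(1-\varepsilon x')}{\sinh2w}\approx\bar f-\varepsilon(\tfrac23q\bar f+x'\bar f_1).\end{aligned}\tag{3.10}$$
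When $\operatorname{Re}q=O(\ell^6)$ and $\ell^8\le|\operatorname{Im}q|\le\pi\varepsilon^{-2}$, we may use (3.5) with $\sigma=c\varepsilon\ell^4$, or (3.6). There $\hat A$ and $\hat B$ are $O(e^{-c\ell^4})$, and $V(L)\ne0$.

We next locate the poles. The polynomial $\zeta\mapsto V(L)$ has no zero in $|\zeta|\le1$, since $1/V(L)=\hat A(0)$ is bounded there. Apply Rouché's theorem to (3.9) on the rectangle $q_2+\ell^{-2}\le\operatorname{Re}q\le1$, $|\operatorname{Im}q|\le\ell^8$. It follows that the disc in the $\zeta$-plane given by $\operatorname{Re}q\ge q_2+\ell^{-2}$ contains exactly one zero. This zero is simple and real, and lies at $q=q_1+\tilde O(\varepsilon^2)$.

Let $\kappa$ be the value of $-1/V'(L)$ at this zero. The hyperbolic form gives
$$\kappa=\tfrac12e^{4\varepsilon q_1/3}[1+\tilde O(\varepsilon^2)].$$
By (3.3), $\hat A-\kappa\hat B=V(y)[1+\kappa V'(L)]/V(L)-\kappa V'(y)$, which has no pole in the disc. By (3.10),
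$$\hat A-\kappa\hat B=\varepsilon\big[\tfrac43(q-q_1)\bar f+2x'\bar f_1\big]+\tilde O(\varepsilon^2)e^{-\operatorname{Re}w}.\tag{3.11}$$
The bracket is analytic for $\operatorname{Re}q>q_2$.

Cauchy's formula expresses the $j$th coefficient of a generating function as
$$\frac{\varepsilon^2}{2\pi i}\int e^{q\tau}(\,\cdot\,)\,dq\qquad\text{over }\operatorname{Re}q=q^*,\quad|\operatorname{Im}q|\le\pi\varepsilon^{-2}.$$
If $\tau\le1$, take $q^*=1/(2\tau^2)$, so that $\operatorname{Re}w\ge1/\tau$. If $\tau>1$, take $q^*=q_1+1/\tau$ for $\hat A$ and $\hat B$, and take $q^*=q_2+1/\tau$ for $\hat A-\kappa\hat B$.

On these lines the lower bound on $|\sinh2w|$ holds. By (3.7) and (3.8), $|e^{q\tau-w}|$ is $\tilde O(f(\tau))$ on the line used for $\hat A$ and $\hat B$. It is $\tilde O(f_1(\tau))$ on the line used for $\hat A-\kappa\hat B$. The parts $|\operatorname{Im}q|\ge\ell^8$ contribute $O(e^{-c\ell^4})$, both for the exact functions and for their approximations, whereas $f,f_1\ge e^{-C\ell^3}$.

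We obtain the first two assertions, together with
$$A_j-\kappa B_j=\varepsilon^3f\,[\omega+2x'\alpha+\tilde O(\varepsilon)\alpha].$$
Divide by $\kappa B_j$ and take logarithms, using $\omega=\tilde O(\alpha)$ and $\alpha=\tilde O(1)$. ∎

For larger deviations we use the saddle point method. For $\mu\ge0$ and $0\le\nu<1$, put
$$E(v)=E_{\mu,\nu}(v)=v^2/2-\mu\Theta(v)+\nu\Theta(-v).$$
By (3.4),
$$E'(v)/v=1-\mu(1-\theta_1)/\theta_1-\nu(1-\theta_2)/|\theta_2|\qquad(v>0).\tag{3.12}$$
If $\mu+\nu>0$, the right side increases from $-\infty$ to $1-\nu$ with positive derivative. Thus $E$ has a unique minimum point $s>0$, and $E''(s)>0$. At $\mu=\nu=0$ we have $s=0$ and $E''=1$. Hence $s$ is smooth in $(\mu,\nu)$, and on compact sets $s\asymp\mu+\nu$ and $E''(s)\asymp1$.

LEMMA 5. *Let $j\asymp n$, $u\asymp y\asymp L$, $y\le(1-c)j$ and $L\ge c\ell\sqrt n$. There are smooth positive functions $\Xi_1$ on $[0,\infty)$ and $\Xi_2$ on $[0,1)$ such that*
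$$\begin{aligned}A_j(y)&=uj^{-3/2}\,\Xi_1(u/j)\,(1+u/j)^je^{-u}\,[1+O(1/L)],\\ B_j(y)&=yj^{-3/2}\,\Xi_2(y/j)\,(1-y/j)^je^{y}\,[1+O(1/L)].\end{aligned}\tag{3.13}$$
*If the hypotheses hold for $j=n$ and $y=y_0$, then, with $(\mu,\nu)=(u_0/n,y_0/n)$,*
$$R_n(a,z)=\Xi(\mu,\nu)\,(n/T)^ne^{2a+nE(s)}[1+O(1/n)],\qquad \Xi=\frac{2s}{|\Theta(-s)|\sqrt{E''(s)}}.\tag{3.14}$$
*The function $\Xi$ is smooth and positive, including at $(0,0)$.*

PROOF. For $\hat A$, $\hat B$, $\hat C$ respectively, take
$$(\mu,\nu)=(u/j,0),\quad(0,y/j),\quad(u/j,y/j),$$
$$\chi(v)=v,\qquad v(1-\theta_1/\theta_2),\qquad -2v/\theta_2.$$
In each case $\chi$ is analytic near the real axis, and $s\asymp L/n$. Integrate over $|\zeta|=e^{-s^2/2}$, on which $v^2=s^2+2i\varphi$.

Along the near arc each root satisfies $d\theta/d\varphi=i(1-\theta)/\theta$, so that $d\operatorname{Re}\theta/d\varphi=\operatorname{Im}\theta/|\theta|^2$. For small $\varphi>0$ we have $\operatorname{Im}\theta_1>0>\operatorname{Im}\theta_2$, and neither root is real while $\zeta$ is nonreal. Hence $\operatorname{Re}\theta_1$ increases and $\operatorname{Re}\theta_2$ decreases with $|\varphi|$. It follows that $\operatorname{Re}E$ decreases with $|\varphi|$, and that (3.5) applies with $\sigma=cs$. By (3.5) and (3.6), the coefficient is
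$$\frac1{2\pi i}\int_{\rm near}\chi(v)e^{jE(v)}dv+O(e^{jE(s)-c\ell^2}).$$

For a small constant $c_1$, the arc meets the circle $|v-s|=c_1s$ within an angle $O(c_1)$ of the vertical. By Taylor's formula, $\operatorname{Re}E\le E(s)-cs^2$ on the circle between these points and the vertical diameter. By monotonicity the same bound holds on the rest of the arc. Since $js^2\ge c\ell^2$, we may integrate over the vertical diameter instead.

Laplace's expansion, in which the terms of order $j^{-1/2}$ are odd and cancel, now gives
$$(2\pi jE''(s))^{-1/2}e^{jE(s)}[\chi(s)+O(1/j)].$$
In the third case this is (3.14). In the first two cases $\chi(s)\asymp L/n$, and (3.12) gives $\Theta(s)=u/(j+u)$ and $\Theta(-s)=-y/(j-y)$ respectively. These values yield (3.13). ∎

**4. Uniform minimax character of a shrunken sample d.f. for zero-one weight functions.** For $0<z<\frac12$ define
$$\beta=\frac{1-4z^2}{4z}\log\frac{1+2z}{1-2z},\qquad a^*=\frac n2\Big(\frac1\beta-1\Big),\qquad\text{so that}\quad S_{n,a^*}=\tfrac12+\beta\,(S_n-\tfrac12).$$
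We have $1-2z<\beta<1$ and $\beta=1-\frac83z^2+O(z^4)$. Hence $a^*=\frac43r^2[1+O(z^2)]$. Put
$$\xi_1=1-\frac\beta{1+2z},\qquad \xi_2=1-\frac\beta{1-2z},\qquad \Pi(z)=\frac{2\sqrt2\,\xi_1}{\sqrt{\xi_1^2+\xi_2^2}},\qquad I(z)=-\tfrac12\log(1-4z^2).$$
Our main result is the following.

THEOREM 4. *For each $z_0<\frac12$ there is a constant $C$ such that, for all $n\ge1$ and all $0<z\le z_0$,*
$$M_n(z)\le R_n(a^*,z)\le(1+C/n)\,M_n(z).\tag{4.1}$$
*Moreover, uniformly for $(\log n)/\sqrt n\le z\le z_0$,*
$$M_n(z)=\Pi(z)\,(1-4z^2)^{n/2}\,[1+O(1/n)].\tag{4.2}$$

PROOF. Since $D(b)\ge U_1/2$, we have $M_n(z)\ge(1-2z_0)^n$. So it suffices to consider large $n$. We shall apply Lemma 2 together with the elementary inequality
$$R_n-M_n\le(1-M_n)\log\frac{1-M_n}{1-R_n}.\tag{4.3}$$
Write
$$t=i/n,\qquad \Delta=\frac{r|1-2t|}{\sqrt{t(1-t)}},\qquad \lambda_i(\delta)=\log\frac{J_i^+(\delta)}{J_i^-(\delta)}.$$
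Note that $|J_i^+-J_i^-|\le|\lambda_i|\max(J_i^+,J_i^-)$. Also, $\Delta\ge2r|1-2t|$, so that $\sum_ie^{-c\Delta^2}\le Cn/r$.

*Preparation for the range $1/\ell\le r\le\ell$.* For later use we allow any $a\in[0,\ell^3]$ here. Take $\delta^*=\ell^5$. Put $\tau_1=\varepsilon^2i$ and $\tau_2=\varepsilon^2(n-i)$, and call $i$ central if $\tau_1,\tau_2\ge\ell^{-3}$. Then $\tau_1+\tau_2\le r^{-2}$, and the difference between the two sides is $\tilde O(n^{-1/2})$.

The estimator given by $b^\delta$ differs from $S_n$ by $\tilde O(1/n)$. In the present range $G$ and $1-G$ exceed $e^{-C\ell^2}$ and have logarithmic derivatives $\tilde O(1)$. So (1.2), with $x=\ell^3$, gives uniformly
$$\Psi_z(b^\delta)\sim G(r),\qquad R_n(a,z)\sim1-G(r)\asymp e^{-2r^2}.\tag{4.4}$$

In (3.2) we have $p-(i+1)/n\asymp z$. By the integral form of $K$, the quantity $nK$ there is at least $cZ^2/[\min(i,n-i)+Z]$. Hence
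$$J_i^\pm(\delta)\le e^{-c\ell^3}\qquad(i\text{ not central}).\tag{4.5}$$
Thus $T\sum''$ is negligible compared with $G(r)(1-G(r))/n$.

For central $i$ write $\alpha_k=\alpha(\tau_k)$ and $\omega_k=\omega(\tau_k)$. Lemma 4 and (3.1) give
$$J_i^\pm(\delta)=2\sqrt{2\pi n}\,\varepsilon^4f(\tau_1)f(\tau_2)[1+\tilde O(\varepsilon)],\tag{4.6}$$
$$\lambda_i(\delta)=\varepsilon\big[\Omega_i-(2\delta+\tilde O(\varepsilon))(\alpha_1+\alpha_2)\big],\qquad \Omega_i=\omega_1-\omega_2+(\tfrac13-2a)(\alpha_1-\alpha_2).\tag{4.7}$$
So the hypothesis of Lemma 2 holds for any $d_i\le\delta^*$ with $d_i\ge|\Omega_i|/(\alpha_1+\alpha_2)+1/\ell$. For such $d_i$, the $i$th term of $\sum'$ is at most
$$C\sqrt n\,\varepsilon^5f(\tau_1)f(\tau_2)(\alpha_1+\alpha_2)\,d_i^2.\tag{4.8}$$

For the rest of the proof $a=a^*$.

*Case 1: $1/\ell\le r\le1$.* By (3.7) and (3.8) we may take $d_i=C(1+1/\tau_1+1/\tau_2)$. Since $f(\tau)(1+1/\tau)^3\le Ce^{q_1\tau}$, (4.8) gives
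$$\sum{}'\le Cn^{-1}r^{-5}e^{-\pi^2/8r^2}\le Cn^{-1}r^{-4}G(r).$$
By (4.4), the logarithm in (2.2) is $O(r^{-4}/n)=o(1)$. Therefore $1-M_n\le2G(r)$. Now (4.3) gives $R_n-M_n\le CG(r)r^{-4}/n\le C/n$. As $R_n\ge c$, (4.1) follows.

*Case 2: $r<1/\ell$.* By monotonicity in $z$ and Case 1,
$$1-M_n(z)\le2G(1/\ell)\le e^{-c\ell^2}.\tag{4.9}$$
This implies (4.1).

*Case 3: $1\le r\le\ell$.* Here $\tau_1,\tau_2\le r^{-2}$. For central $i$ we have $1/\tau_1+1/\tau_2=4r^2+\Delta^2+o(1)$, and by (3.7),
$$\Omega_i=\Big(\frac1{\tau_1}-\frac1{\tau_2}\Big)\Big[\frac23\Big(\frac1{\tau_1}+\frac1{\tau_2}\Big)-2a^*-\frac53\Big]+O(1).$$
The choice of $a^*$ cancels the term in $r^2$, and the bracket is $\frac23\Delta^2+O(1)$. The first factor equals $(1-2t)(1/\tau_1+1/\tau_2)$. Hence
$$|\Omega_i|/(\alpha_1+\alpha_2)\le C[|1-2t|(1+\Delta^2)+r^{-2}].$$
We may therefore take $d_i=C(1+\Delta)^3/r$, which is $O(\ell^{9/2})$.

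By (3.7), $f(\tau_1)f(\tau_2)\le Cr^6(1+\Delta)^3e^{-2r^2-\Delta^2/2}$. So (4.8) is at most $Crn^{-2}(1+\Delta)^{11}e^{-2r^2-\Delta^2/2}$, and $\sum'\le Ce^{-2r^2}/n$. Now (4.1) follows from (2.2), (4.3) and (4.4).

*Case 4: $r\ge\ell$ and $z\le z_0$.* We have
$$T=n/\beta\asymp n,\qquad u_0\asymp y_0\asymp nz,\qquad n/2+u_0=T(\tfrac12+z),\qquad n/2-y_0=T(\tfrac12-z).$$

We first evaluate (3.14). The definition of $\beta$ says that $(1-\xi_1)e^{\xi_1}=(1-\xi_2)e^{\xi_2}$. Also
$$\mu(1-\xi_1)/\xi_1=\nu(1-\xi_2)/|\xi_2|=\tfrac12.$$
By (3.12), then, $\Theta(s)=\xi_1$, $\Theta(-s)=\xi_2$, and $E''(s)=\frac12s^2(\xi_1^{-2}+\xi_2^{-2})$. Using $e^{-s^2}=(1-\xi_1)(1-\xi_2)e^{\xi_1+\xi_2}$, we obtain
$$R_n(a^*,z)=\Pi(z)e^{-nI(z)}[1+O(1/n)],\qquad \Pi(z)\asymp1.\tag{4.10}$$

Take $\delta^*=\ell^3/r$, and call $i$ central if $\Delta\le\ell^{3/4}$. The estimator given by $b^\delta$ differs from $S_n$ by at most $(a^*+\delta^*)/T\le(1-c)z$. So $\psi\ge\frac12$, by (1.1).

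Next let $|z'-z|\le(\delta^*+1)/T$ and $p(x)=\frac12+\beta(x-\frac12)+z'$. Where $p(x)<1$, the second derivative of $K(x,p(x))$ is at least $(p-\beta x)^2/(xp^2)\ge z^2/4$. At $x=\frac12$ the value of this function is $I(z')=I(z)+O(1/n)$, and its slope is
$$\frac{4\beta z'}{1-4z'^2}-\log\frac{1+2z'}{1-2z'}.$$
This expression vanishes at $z'=z$ and has derivative $O(z^2)$ in $z'$, so it is $O(1/n)$. Therefore
$$nK(x,p(x))\ge nI(z)+cr^2(1-2x)^2-C.\tag{4.11}$$
By (3.2), (4.11) and the symmetry after (3.1),
$$T\sum{}''\le Cn^3e^{-nI-c\ell^{3/2}}=o(e^{-nI}/n).$$

Central indices satisfy $i\sim n/2$, so (3.13) applies. In the product (3.1) for $J_i^+$, the exponential factors combine to $\exp\{-nK(t,b_i^\delta+z)\}$. By (4.11) and symmetry,
$$J_i^\pm(\delta)\le Cz^2n^{-1/2}e^{-nI-c\Delta^2}.\tag{4.12}$$
Put $H(j,y)=j\log[(j+L-y)/(j-y)]$. Then (3.13) also gives
$$\lambda_i(\delta)=H(i,y_0-\delta)-H(n-i,y_0+\delta)+O\big(z|1-2t|+(1+|\delta|)/L\big).$$

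In the relevant range $\partial H/\partial y\asymp z$, while $1/L=o(z)$. The definition of $\beta$ makes $\partial H/\partial j$ vanish at $(n/2,y_0)$. Since $u_0^2-y_0^2=2a^*L=O(n^2z^3)$, expansion of the logarithm shows that $H(j,y_0)-L=O(nz^3)$ in a complex disc $|j-n/2|\le cn$. (For $z$ bounded away from zero this bound is trivial.) Cauchy's estimate for the third derivative then gives
$$H(i,y_0)-H(n-i,y_0)=O(nz^3|1-2t|^3)=O(\Delta^3/\sqrt n).$$
Hence
$$\lambda_i(\delta)=-\delta z\,\gamma_i(\delta)+O\big((1+\Delta)^3/\sqrt n\big),\qquad c\le\gamma_i(\delta)\le C.$$

We may again take $d_i=C(1+\Delta)^3/r\le\delta^*$. For $|\delta|\le d_i$ we then have $|\lambda_i|\le C(1+\Delta)^3/\sqrt n$. By (4.12),
$$\sum{}'\le\frac{Cz^2}{rn}\,e^{-nI}\sum_i(1+\Delta)^6e^{-c\Delta^2}\le\frac Cn\,e^{-nI}.$$
Together with (2.2), (4.3) and (4.10), this proves (4.1) and (4.2). ∎

**5. The excess risk of the sample d.f.** Theorem 4 reduces the study of $\Lambda_n$ to a comparison of two explicit estimators. The result sharpens Theorem 3 of [1].

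THEOREM 5. *Let $0<z\le z_0<\frac12$.*

(a) *For all $n$ and $z$, $\;1\le\Lambda_n(z)\le\exp\{C(1+r^4)/n\}$, where $C$ depends only on $z_0$.*

(b) *For each fixed $r>0$,*
$$\lim_{n\to\infty}n\,[R_n(0,z)-R_n(\tfrac13,z)]=\tfrac49\,rG'(r)>0.$$
*Hence $\Lambda_n-1$ has exact order $1/n$.*

(c) *If $r\to\infty$ and $r=o(\sqrt n)$, then $\;\log\Lambda_n(z)\sim\dfrac{32}9\,\dfrac{r^4}n$.*

(d) *Along any sequence $z=z_n\le z_0$, we have $\Lambda_n\to1$ if and only if $r=o(n^{1/4})$.*

PROOF. By Theorem 4,
$$\log\Lambda_n=\log[R_n(0,z)/R_n(a^*,z)]+O(1/n).$$
For bounded $n$, (a) follows from $M_n\ge(1-2z_0)^n$. For $r<1/\ell$ it follows from (4.9).

Let $1/\ell\le r\le\ell$ and $0\le a\le\ell^3$. Since $\partial b_i^0/\partial a=(n-2i)/T^2$,
$$-\frac{\partial R_n(a,z)}{\partial a}=\sum_i[J_i^+(0)-J_i^-(0)]\,\frac{n-2i}T.\tag{5.1}$$
The expansion $\bar f^{\,2}=\sum_{m\ge1}(-1)^{m+1}me^{-2mw}$ gives
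$$rG'(r)=4\sqrt{2\pi}\,r^{-1}(f*f)(r^{-2}).\tag{5.2}$$

Insert (4.5), (4.6) and (4.7) in (5.1). On the central range $f'/f$, $\alpha$, $\omega$ and their derivatives are $\tilde O(1)$. The sum may therefore be replaced by an integral. With $\tau_2=r^{-2}-\tau_1$, we get
$$-n\frac{\partial R_n}{\partial a}=\frac{2\sqrt{2\pi}}r\int_0^{r^{-2}}f(\tau_1)f(\tau_2)\big[\omega_1-\omega_2+(\tfrac13-2a)(\alpha_1-\alpha_2)\big](\tau_2-\tau_1)\,d\tau_1+\tilde O(n^{-1/2})G'(r).$$
Now $f(\tau_1)f(\tau_2)(\omega_1-\omega_2)$ is $\frac43$ times the derivative of $f(\tau_1)f(\tau_2)$ in $\tau_1$. Integrating by parts and using (5.2), we find that it contributes $\frac43rG'(r)$. Integration in $a$ yields
$$n[R_n(0,z)-R_n(a,z)]=\tfrac43a\,rG'(r)+(\tfrac13a-a^2)Q(r)+\tilde O(n^{-1/2})G'(r),\tag{5.3}$$
where
$$Q(r)=\frac{2\sqrt{2\pi}}r\int_0^{r^{-2}}f(\tau_1)f(\tau_2)(\alpha_1-\alpha_2)(\tau_2-\tau_1)\,d\tau_1.$$
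Taking $a=\frac13$ proves the limit in (b).

The function $Q$ is continuous, and by (3.7) and (3.8) it is bounded for $r\le1$. By (5.2), $Q$ is $\frac12rG'(r)$ times the mean of $(\alpha_1-\alpha_2)(\tau_2-\tau_1)$ under the density proportional to $f(\tau_1)f(\tau_2)$.

Let $r\to\infty$ and put $t=r^2\tau_1$. By (3.7), the quantity averaged is $\Delta^2/r^2+O(e^{-cr^2})$. The density is asymptotically proportional to $[t(1-t)]^{-3/2}e^{-\Delta^2/2}$, so the mean of $\Delta^2$ tends to one. Since $rG'(r)\sim8r^2e^{-2r^2}$, we get $Q(r)\sim4e^{-2r^2}$.

With $a=a^*$, the right side of (5.3) is therefore $O((1+r^4)e^{-2r^2})$. When $r\to\infty$ it is asymptotic to $\frac{64}9r^4e^{-2r^2}$. By (4.4), this proves (a) and (c) for $r\le\ell$.

Now let $r\ge\ell$. Apply (3.14) with $a=0$, so that $\mu=\nu=z$, and put $I_0(z)=-E_{z,z}(s)$. By (3.4),
$$I_0(z)=2z^2+\tfrac49z^4+O(z^6),\qquad\text{whereas}\qquad I(z)=2z^2+4z^4+O(z^6).$$
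The arguments of $\Xi$ for $a=0$ and for $a=a^*$ differ by $O(z^2)$. Hence
$$\log[R_n(0,z)/R_n(a^*,z)]=n[I(z)-I_0(z)]+O(r^2/n).\tag{5.4}$$
This completes the proof of (a) and (c).

Finally, the binomial tail at a single point shows that $I_0(z)\le K(x,x+z)$ for all $0<x<1-z$. At $x=\frac12$ the right side equals $I(z)$ and has positive slope. So $I_0<I$. By continuity and the expansions above, $I-I_0\ge cz^4$ on $(0,z_0]$. Thus, for large $n$,
$$\log[R_n(0,z)/R_n(a^*,z)]\ge cr^4/n\qquad(r\ge\ell,\ z\le z_0).\tag{5.5}$$
Part (d) follows from this and (a). ∎

**6. General weight functions of the maximum deviation.** Let $W\ge0$ be nondecreasing on $[0,\infty)$ and not constant on $(0,\infty)$. Suppose that
$$\int_0^\infty W(r)\,r^5e^{-2r^2}\,dr<\infty.\tag{6.1}$$
The corresponding condition in [1] has $r$ in place of $r^5$. Put
$$\mathcal R_n(a)=E_FW(\sqrt n\|S_{n,a}-F\|),\qquad \mathcal M_n=\inf_\phi\sup_{F\in\mathfrak F_c}E_{F,\phi}W(\sqrt n\|g-F\|).$$

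THEOREM 6. *Under these assumptions there is an absolute constant $C$ such that, for all $n$,*
$$0\le\mathcal R_n(0)-\mathcal M_n\le\frac Cn\int(1+r^4)e^{-2r^2}\,dW(r)<\infty.\tag{6.2}$$
*Moreover,*
$$\liminf_{n\to\infty}n[\mathcal R_n(0)-\mathcal M_n]\ge\liminf_{n\to\infty}n[\mathcal R_n(0)-\mathcal R_n(\tfrac13)]\ge\frac49\int rG'(r)\,dW(r)>0.\tag{6.3}$$
*Thus the ratio in Theorem 4 of [1] exceeds one by a quantity of exact order $1/n$.*

PROOF. For any nonnegative random variable $D$,
$$EW(D)\ge W(0)+\int_{[0,\infty)}P\{D>r\}\,dW(r),$$
with equality if $D$ has no atoms. Equality holds for the losses of $S_n$ and $S_{n,1/3}$. Indeed, the only possible atom of $D(b^0)$ is at $a/T$, while $D(b^0)\ge1/(2T)$.

The sequence in Lemma 1 does not depend on $z$. Fatou's lemma therefore gives
$$\mathcal M_n\ge W(0)+\int M_n(r/\sqrt n)\,dW(r).$$
By Theorem 5(a) with $z_0=\frac14$, and by (1.1),
$$R_n(0,z)-M_n(z)\le Cn^{-1}(1+r^4)e^{-2r^2}\qquad(z\le\tfrac14).$$
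For $z>\frac14$ the same bound follows from (1.1) alone, since then $n<16r^2$. Integration gives (6.2). The integral is finite by (6.1) and integration by parts.

By Theorem 5(b) and Fatou's lemma, (6.3) will follow if, for large $n$ and all $r$,
$$n[R_n(0,z)-R_n(\tfrac13,z)]\ge-C(1+r^4)e^{-2r^2}.$$
For $r<1/\ell$ this follows from (4.9). For $1/\ell\le r\le\ell$ the left side is positive, by (5.3).

Let $r\ge\ell$ and $z\le\frac14$. Then $S_{n,1/3}$ is a convex combination of $S_n$ and $S_{n,a^*}$. By (5.5) and the log-concavity of $\Psi_z$, the left side is again nonnegative.

For $\frac14<z\le1$, we have $R_n(\frac13,z)\le R_n(0,z-\frac1{3n})\le Ce^{-2r^2}$ and $n<16r^2$. For $z>1$ both probabilities vanish. This proves (6.3). The last assertion follows because $\mathcal R_n(0)\to\int W\,dG\in(0,\infty)$, by Corollary 2 of [1]. ∎

**7. Concluding remarks.** The exponent $I(z)$ is the Chernoff information [9] between the Bernoulli laws with means $\frac12\pm z$. On the logarithmic scale, the lower bound in (4.2) is therefore the classical two-point bound. For fixed $z$ that argument loses a factor of order $\sqrt n$. The constant $\Pi(z)$ and the error $O(1/n)$ are obtained through Lemma 2.

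The method of Reeve [8] supplements Theorem 4 with an explicit inequality:
$$R_n(a^*,z)\le2(1-4z^2)^{n/2}<2e^{-2nz^2}\qquad(n\ge1,\ 0<z<\tfrac12).\tag{7.1}$$
To see this, let $F$ be uniform. It is shown in [8] that $(1+2z/x)^{nS_n(x)}$ is a reverse martingale with mean $(1+2z)^n$, and that $1/\log(1+2z/x)$ is concave in $x$. The tangent to this function at $x=\frac12-z$ is
$$\big[\tfrac12+(x+z-\tfrac12)/\beta\big]\big/\operatorname{artanh}2z.$$
So $S_{n,a^*}(x)>x+z$ forces the martingale above $\exp(n\operatorname{artanh}2z)$. By the maximal inequality, this happens for some $x$ with probability at most $(1-4z^2)^{n/2}$. The other side is symmetric. The last member of (7.1) is Massart's bound [7] for $S_n$. Since $\Pi(0+)=2$, (4.2) shows that no procedure satisfies the first inequality of (7.1) for all $n$ and $z$ with a constant smaller than $2$.

Two questions remain open. Theorems 5 and 6 give the exact order of the excess risk for a fixed weight function, but not the limit of $n$ times that excess. Also, the proof of (4.1) does not cover sequences $z\to\frac12$.

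## REFERENCES

[1] A. Dvoretzky, J. Kiefer and J. Wolfowitz, "Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator," *Ann. Math. Stat.*, Vol. 27 (1956), pp. 642–669.

[2] J. Kiefer and J. Wolfowitz, "Asymptotic minimax character of the sample distribution function for vector chance variables," *Ann. Math. Stat.*, Vol. 30 (1959), pp. 463–489.

[3] P. W. Millar, "Asymptotic minimax theorems for the sample distribution function," *Z. Wahrsch. Verw. Gebiete*, Vol. 48 (1979), pp. 233–252.

[4] Y. Friedman, A. Gelman and E. Phadia, "Best invariant estimation of a distribution function under the Kolmogorov–Smirnov loss function," *Ann. Statist.*, Vol. 16 (1988), pp. 1254–1261.

[5] Q. Yu and M. S. Chow, "Minimaxity of the empirical distribution function in invariant estimation," *Ann. Statist.*, Vol. 19 (1991), pp. 935–951.

[6] Q. Yu and E. Phadia, "Minimaxity of the best invariant estimator of a distribution function under the Kolmogorov–Smirnov loss," *Ann. Statist.*, Vol. 20 (1992), pp. 2192–2195.

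[7] P. Massart, "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *Ann. Probab.*, Vol. 18 (1990), pp. 1269–1283.

[8] H. W. J. Reeve, "A short proof of the Dvoretzky–Kiefer–Wolfowitz–Massart inequality," arXiv:2403.16651 (2024).

[9] H. Chernoff, "A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations," *Ann. Math. Stat.*, Vol. 23 (1952), pp. 493–507.

[10] A. Puhalskii and V. Spokoiny, "On large-deviation efficiency in statistical inference," *Bernoulli*, Vol. 4 (1998), pp. 203–272.

[11] M. Ermakov, "The sharp lower bound of asymptotic efficiency of estimators in the zone of moderate deviation probabilities," *Electron. J. Statist.*, Vol. 6 (2012), pp. 2150–2184.

[12] J. Komlós, P. Major and G. Tusnády, "An approximation of partial sums of independent RV's, and the sample DF. I," *Z. Wahrsch. Verw. Gebiete*, Vol. 32 (1975), pp. 111–131.

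[13] S. Moran, M. Snir and U. Manber, "Applications of Ramsey's theorem to decision tree complexity," *J. ACM*, Vol. 32 (1985), pp. 938–949.

[14] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, Vol. 34 (1973), pp. 335–343.

[15] S. Karlin and Y. Rinott, "Classes of orderings of measures and related correlation inequalities. I," *J. Multivariate Anal.*, Vol. 10 (1980), pp. 467–498.

[16] L. Lovász, "Submodular functions and convexity," in *Mathematical Programming: The State of the Art*, Springer (1983), pp. 235–257.

[17] J. Durbin, "The probability that the sample distribution function lies between two parallel straight lines," *Ann. Math. Stat.*, Vol. 39 (1968), pp. 398–411.

[18] J. Bertoin, "Exponential decay and ergodicity of completely asymmetric Lévy processes in a finite interval," *Ann. Appl. Probab.*, Vol. 7 (1997), pp. 156–169.

[19] N. M. Temme, "The asymptotic expansion of the incomplete gamma functions," *SIAM J. Math. Anal.*, Vol. 10 (1979), pp. 757–766.

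[20] P. Biane, J. Pitman and M. Yor, "Probability laws related to the Jacobi theta and Riemann zeta functions, and Brownian excursions," *Bull. Amer. Math. Soc.*, Vol. 38 (2001), pp. 435–465.
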